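# The Memory Cost of an Unknown Change Point in Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorden's reduction turns any one-sided sequential test into a change detector by starting a new copy of the test at every observation. We determine, up to constant factors, how much memory is needed to do this recursively. Suppose that the average run length to false alarm must be at least $\gamma$, and that for every post-change distribution the delay may be at most $C$ times the expected sample size of the test. The worst-case memory overhead is then of order $\log\gamma/\log C$ under Lorden's criterion, and of order $(\log\gamma)/C+\log(\log\gamma/\log C)$ under Pollak's. The lower bounds hold for all randomized, time-varying procedures. Thus no general reduction with constant overhead avoids a polynomial loss in delay, and the two criteria can require exponentially different overheads. For binned observations, $O(\log\log\gamma)$ candidate change points suffice to approach the optimal Pollak delay uniformly over the size and direction of the change. We also settle the open problem of Lau, Tay and Veeravalli by showing that their one-candidate BG-CuSum test has infinite worst-case delay.

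## I. Introduction

In quickest change detection (QCD), a stream of observations switches from a known distribution $f$ to a distribution $g$ at an unknown time. The observer must react quickly while keeping the average run length (ARL) to false alarm above a level $\gamma$. If the time of a possible change were known, a one-sided sequential test would suffice. When $g$ is known, not knowing the time costs essentially no memory, since Page's CuSum test [2] restarts a single probability ratio test.

When $g$ is unknown, the general tool is Lorden's reduction [3], which keeps a copy of the test for every past time. Lau, Tay and Veeravalli [1] applied it to a test on binned observations. To obtain a recursion, they proposed the Binned Generalized CuSum (BG-CuSum) test, which keeps only one copy, and they left its delay as an open problem. In this paper we answer the general question behind their proposal: *how much more memory does it take to detect a change than to test for it?*

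### A. Related Works

The delay criteria of Lorden [3] and Pollak [4] have the same first-order optimum in the classical setting [5]. Low-complexity procedures that approach it for each fixed $g$ include the restart rule of [6] and the sliding-window rules of [7]–[9]. The rule in [9] uses $O(\log\log\gamma)$ windows of length $O(\log\gamma)$, and its guarantee is also for fixed $g$.

We ask for a guarantee that holds for all $g$ at the same $\gamma$, so that all time scales up to $\gamma$ matter. The usual tools for covering many scales are geometric windows [10], banks of parallel tests [11], functional pruning [12] and dynamic grids [13]. They keep a number of statistics that is logarithmic in the range of scales. Lorden's reduction is extended in [14], [15]. In online learning, a logarithmic number of restarted copies is standard [16], and [17] uses a doubly logarithmic number at the price of a polynomial loss in regret. We know of no earlier lower bound on the overhead of Lorden's reduction that applies to arbitrary procedures.

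Our randomized construction gives equal time to each scale, as in [18], and its analysis resembles the layered induction of [19]. Inference with finite memory goes back to [20] and is surveyed in [21]. In the lower bound, the idea of discarding informative computation paths and then applying an extractor property comes from [22], [23].

### B. Our Contributions

1. We determine the optimal memory overhead under both criteria (Theorem 1).
2. We show that the BG-CuSum test has the conjectured delay for an immediate change, but infinite worst-case delay under both criteria (Theorem 2).
3. We introduce throttled restarts, which approach the optimal Pollak delay over all change sizes with $O(\log\log\gamma)$ candidates (Theorem 3 and Corollary 1).

Section II gives the model and the main theorem. Section III treats the BG-CuSum test. Sections IV and V give the constructions and the lower bounds, and Section VI concludes. Proofs are in the appendices.

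*Notations:* $\mathbb P_\nu^g$ and $\mathbb E_\nu^g$ refer to a change to $g$ at time $\nu$, and $\mathbb P_\infty$ and $\mathbb E_\infty$ to no change. We write $D(g\|f)$ for the Kullback–Leibler divergence. Logarithms are natural unless a base is shown. The letter $c$ denotes a positive constant that may change between occurrences, and $\asymp$ means equality up to absolute constant factors. We take $\gamma$ to be an integer.

## II. Problem Formulation

Let $X_1,X_2,\dots$ be independent, with $X_t\sim f$ for $t<\nu$ and $X_t\sim g$ for $t\ge\nu$.

**Definition 1.** A *$B$-bit procedure* has states $S_0,S_1,\dots$ in a set of size at most $2^B$. The state $S_0$ is independent of the data, and $S_t$ is drawn from an arbitrary kernel given $(t,S_{t-1},X_t)$. The stopping time $\tau\ge1$ is the time of entry into an absorbing alarm state.

Computation, fresh randomness and a clock are therefore free. With $\mathcal F_t=\sigma(X_1,\dots,X_t,S_0,\dots,S_t)$, put $\mathrm{ARL}(\tau)=\mathbb E_\infty\tau$ and

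$$
\begin{aligned}
\mathrm{WADD}_g(\tau)&=\sup_\nu\ \operatorname{ess\,sup}\ \mathbb E_\nu^g[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\\
\mathrm{CADD}_g(\tau)&=\sup_{\nu:\,\mathbb P_\infty(\tau\ge\nu)>0}\mathbb E_\nu^g[\tau-\nu+1\mid\tau\ge\nu].
\end{aligned}
$$

These are Lorden's and Pollak's delays, and $\mathrm{CADD}_g\le\mathrm{WADD}_g$. For a randomized procedure, Lorden's worst case includes its past states.

A *one-sided test of level $\alpha$* is a procedure $T$ with $\mathbb P_\infty(T<\infty)\le\alpha$. We count its memory only during its first $2\gamma$ observations, since our detectors stop by then. A test based on $N$ bin counts thus has $O(N\log\gamma)$ bits. For level $1/\gamma$, Lorden's reduction gives $\mathrm{ARL}\ge\gamma$ and $\mathrm{WADD}_g\le\mathbb E_1^gT$ for every $g$.

**Definition 2.** Let $B_{\rm L}(m,\gamma,C)$ be the least $B$ with the following property. For every $f$ and every $m$-bit one-sided test $T$ of level $1/\gamma$, there is a $B$-bit procedure $\tau$ with

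$$
\mathrm{ARL}(\tau)\ge\gamma,\qquad \mathrm{WADD}_g(\tau)\le C\,\mathbb E_1^gT\quad\text{for all }g .
$$

Define $B_{\rm P}(m,\gamma,C)$ in the same way with $\mathrm{CADD}_g$.

The procedure $\tau$ need not be built from copies of $T$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c_0$ such that, whenever $c_0\le C\le\gamma^{1/4}$ and $m\ge c_0\log\gamma$,*

$$
B_{\rm L}\asymp m\,\frac{\log\gamma}{\log C},\qquad
B_{\rm P}\asymp m\left(\frac{\log\gamma}{C}+\log\frac{\log\gamma}{\log C}\right).
$$

Theorem 1 follows from Propositions 2 and 3 below. Three cases are shown in the table, up to constant factors.

| Delay factor $C$ | $B_{\rm L}/m$ | $B_{\rm P}/m$ |
|---|---|---|
| constant | $\log\gamma$ | $\log\gamma$ |
| $\log\gamma$ | $\log\gamma/\log\log\gamma$ | $\log\log\gamma$ |
| $\gamma^{a}$, fixed $a\le1/4$ | $1/a$ | $\log(1/a)$ |

Geometric restarts are therefore optimal in the worst case when only a constant loss is allowed. At the other extreme, constant overhead forces a loss that is a power of $\gamma$.

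We will use an observation from [5]. If $\mathrm{ARL}(\tau)\ge\gamma$, then for every integer $W\ge1$ there is a $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and

$$
\mathbb P_\infty(\tau<\nu+W\mid\tau\ge\nu)\le W/\gamma. \tag{1}
$$

Indeed, otherwise $W<\gamma$ and $\mathbb E_\infty\tau<W\sum_{k\ge0}(1-W/\gamma)^k=\gamma$.

## III. Delay of the BG-CuSum Test

Let $f$ be continuous, and divide the line into $N\ge2$ bins of equal $f$-probability. Write $f_N$ and $g_N$ for the bin distributions. Fix $R>0$, and let $n_i$ be the number of $X_1,\dots,X_{i-1}$ that share the bin of $X_i$. Put

$$
M_n=\prod_{i=1}^n\frac{N(n_i+R)}{i-1+NR}.
$$

In its recursive form [1, Theorem 1], the BG-CuSum test $\widetilde\tau(b)$ raises an alarm when $M_n\ge e^b$. If $M_n\le1$ occurs first at some $n\ge2$, it discards the counts and starts again with the next observation.

**Theorem 2.** *If $g_N\ne f_N$, then $\mathbb E_1^g\widetilde\tau(b)\le b/D(g_N\|f_N)+o(b)$ as $b\to\infty$. However, there is a $b_0=b_0(N,R)$ such that for every $b\ge b_0$ and every $g$,*

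$$
\mathrm{WADD}_g(\widetilde\tau(b))=\mathrm{CADD}_g(\widetilde\tau(b))=\infty .
$$

*Proof:* See Appendix A.

So an immediate change is not the worst case, contrary to a remark in [1]. The statistic can stay between its two barriers while the counts grow, and it then barely responds to new data. The proof uses very long pre-change records and does not conflict with the simulations in [1].

## IV. Tests Based on Throttled Restarts

The proofs for this section are in Appendix B.

### A. The pool

We start jobs of all lengths at random times. The difficulty is that long jobs can fill the memory and block short ones. We prevent this by making the admission probability decay doubly exponentially in the number of running jobs.

A *pool* has job types $j$ with rates $r_j$, where $\sum_jr_j\le1$, and two parameters: an integer $k_0\ge0$ and a real $u\ge1$. Put

$$
\alpha_i=\exp\{-u(8/7)^i\},\qquad i^*=\min\{i\ge0:\alpha_i\le1/\gamma\}.
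$$

Let $a_k=1$ for $k<k_0$, let $a_{k_0+i}=\alpha_i$ for $0\le i\le i^*$, and let $a_k=0$ for larger $k$.

At each time $s$, independently of everything else, at most one job is proposed. It has type $j$ with probability $r_j$ and carries a uniform mark $U_s\in(0,1]$. If $k$ jobs are running, it is admitted when $U_s\le a_k$. Hence at most $k_0+i^*+1$ jobs ever run together.

Job $(s,j)$ reads $X_s,X_{s+1},\dots$ and its own coins until it ends. For the analysis, we define it whether or not it is proposed, and we let the pool continue after an alarm. The job is *alive* at $t>s$ if it would read $X_t$. The load is

$$
\Lambda_t=\sum_{s<t}\sum_jr_j\mathbf 1\{(s,j)\text{ is alive at }t\}.
$$

**Proposition 1.** *Work under $\mathbb P_\nu^g$. Fix a type $j^*$ with rate $r$, and put $W_i=\lceil1/(r\alpha_i^2)\rceil$. Suppose that:*

1. *each job $(s,j^*)$ with $s\ge\nu$ is "good" with probability at least $1/2$, and this event depends only on its coins and on $X_s,\dots,X_{s+h-1}$, where $rh\le1$;*
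2. *for $0\le i\le i^*$, $k=k_0+i+1$ and $\nu\le t<\nu+W_i$, we have $\mathbb E\Lambda_t^k/k!\le(\beta2^i)^{i+1}$.*

*If the first good job is admitted at time $\nu+\sigma-1$, then*

$$
\mathbb E\min(\sigma,2\gamma)^2\le c(\beta)\,e^{7u}/r^2 .
$$

Using copies of $T$ as jobs gives the upper bound on $B_{\rm P}$. Periodic restarts give the one on $B_{\rm L}$.

**Proposition 2.** *The upper bounds in Theorem 1 hold. They are attained by procedures that use $T$ only as a black box.*

### B. Approaching the optimal delay

For regular families, a job can end as soon as its data look unpromising. This removes the delay factor $C$ while keeping the overhead doubly logarithmic. Write $D_g=D(g\|f)$.

**Assumption 1.** There is a constant $\kappa\ge1$ such that the family $\mathcal G$, which may depend on $\gamma$, satisfies $1/\gamma\le D_g\le\kappa$ for all $g\in\mathcal G$, and the following $m$-bit tests are available.

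(a) For $2\le2^j\le2\kappa\gamma$, a test $\varphi_j$ on $2^j$ observations. It errs with probability at most $1/128$ under $f$, and under every $g\in\mathcal G$ with $2^jD_g\ge\kappa$.

(b) For $0\le b\le\log\gamma$, a one-sided test $T_b$ of level $e^{-b}$. It satisfies $\mathbb E_1^gT_b\le(b+o(\log\gamma))/D_g$ uniformly in $b$ and $g\in\mathcal G$.

**Theorem 3.** *Under Assumption 1, for every $\epsilon>0$ and all large $\gamma$, there is a procedure with $\mathrm{ARL}\ge\gamma$ that runs at most $c(\epsilon,\kappa)\log\log\gamma$ tests at a time, uses $m+O(\log\gamma)$ bits for each, and satisfies*

$$
\mathrm{CADD}_g\le\frac{\log(\gamma D_g)+\epsilon\log\gamma}{D_g}\qquad\text{for all }g\in\mathcal G. \tag{2}
$$

In particular, this applies to the binned problem of [1].

**Corollary 1.** *Fix $N$ and $\epsilon>0$, and write $D_g=D(g_N\|f_N)$. For large $\gamma$, one procedure with $\mathrm{ARL}\ge\gamma$ and $O(\log\log\gamma)$ histograms satisfies (2) for all $g$ with $D_g\ge1/\gamma$. For each such $g$, every procedure on the binned data with $\mathrm{ARL}\ge\gamma$, even one that knows $g$ and has unlimited memory, satisfies*

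$$
\mathrm{CADD}_g\ge\frac{\log(\gamma D_g)-\epsilon\log\gamma}{D_g}.
$$

## V. Lower Bounds on Memory

Let $J=\lfloor\frac12\log_2\gamma\rfloor$, and let $q$ be a prime with $2^{m/8}\le q\le2^{m/8+2}$. For large $c_0$ we have $q\ge\gamma^{32}$.

An observation is a pair $X=(Y,Z)$. The *label* $Y$ equals $j$ with probability $2^{-j}$ for $1\le j\le J$, and equals $0$ otherwise. Under $f$, the *point* $Z$ is uniform on $\mathbb F_q^2$ and independent of $Y$. For a non-vertical line $\ell$, the distribution $g_{j,\ell}$ differs from $f$ only in that $Z$ is uniform on $\ell$ when $Y=j$. This family can be realized on $2^Jq^2$ equiprobable bins.

Testing is easy. For $j=1,\dots,J$ in turn, collect three points with label $j$, and stop if they are collinear. This test $T$ has at most $3Jq^4+2\le2^m$ states and level at most $2J/q\le1/\gamma$. It satisfies $\mathbb E_1^{g_{j,\ell}}T\le6\cdot2^j$. The lower bounds in Theorem 1 therefore follow from the next result.

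**Proposition 3.** *In the range of Theorem 1, let $\tau$ be a $B$-bit procedure with $\mathrm{ARL}(\tau)\ge\gamma$.*

1. *If $\mathrm{CADD}_{g_{j,\ell}}(\tau)\le6C2^j$ for all $j,\ell$, then $B\ge cm\left(\frac{\log\gamma}{C}+\log\frac{\log\gamma}{\log C}\right)$.*
2. *If $\mathrm{WADD}_{g_{j,\ell}}(\tau)\le6C2^j$ for all $j,\ell$, then $B\ge cm\frac{\log\gamma}{\log C}$.*

*Proof:* See Appendix C.

The idea is as follows. To notice a change at label $j$, a procedure must retain $\Omega(\log q)$ bits about one point until the next point with that label arrives. While it waits, a change may begin at a more frequent label, so it must do the same there. These waiting periods nest, and the retained information adds up.

## VI. Conclusion

We have determined the worst-case memory cost of passing from sequential testing to change detection. A single restarted test, such as BG-CuSum, can have infinite worst-case delay, and no constant overhead suffices in general. Under Pollak's criterion, throttled restarts bring the overhead down to $O(\log\log\gamma)$. The loss in delay is then logarithmic for arbitrary tests, and is the arbitrarily small term in (2) for regular families.

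The lower bounds are worst-case statements over families. We do not claim that $\log\log\gamma$ histograms are necessary in Corollary 1, where the additive structure of the counts can be exploited. We have not optimized the constants.

## Appendix A: Proof of Theorem 2

Constants here may depend on $N$ and $R$. The statistic $M_n$ is the mixture of the likelihood ratios $\prod_{i\le n}Np(X_i)$ over bin distributions $p\sim\mathrm{Dirichlet}(R,\dots,R)$. Let $\widehat p_n$ be the empirical bin distribution. Stirling's formula gives the standard bound

$$
\log M_n\ge nD(\widehat p_n\|f_N)-c\log(n+1). \tag{3}
$$

*Immediate change.* Let $D=D(g_N\|f_N)$, and let $L_n$ be the true binned log-likelihood ratio. Then $nD(\widehat p_n\|f_N)\ge L_n$. By (3) and Hoeffding's inequality, $\mathbb P_1^g(\log M_n\le(1-\eta)nD)$ decays exponentially for each $\eta>0$. Put

$$
\zeta=\inf\{n\ge2:M_n\le1\},\qquad \widehat T=\inf\{n:M_n\ge e^b\}.
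$$

It follows that $\mathbb E_1^g[\zeta;\zeta<\infty]<\infty$ and $\mathbb E_1^g(\widehat T-b/D)^+=o(b)$.

Next, $\pi=\mathbb P_1^g(\zeta=\infty)$ is positive. With positive probability, the first $k$ observations fall in one most likely bin and $L_{k+i}-L_k\ge iD/2$ for all $i$. For large $k$, (3) then gives $M_n>1$ for $n\ge k$, and $M_n>1$ holds directly for $2\le n\le k$. Summing over restarts,

$$
\mathbb E_1^g\widetilde\tau\le\mathbb E_1^g[\zeta;\zeta<\infty]/\pi+\mathbb E_1^g[\widehat T\mid\zeta=\infty]\le b/D+o(b).
$$

*Size of the increments.* Suppose $M_n\le e^b$. The next increment of $\log M$ is at most $\log N$. If every count is at least $n/(2N)$, the increment is at least $-\log2$. Otherwise (3) and Pinsker's inequality give $n\le c(b+1)$, and the increment is at least $-\log(c(b+1))$. So for $b\ge b_0$ its absolute value is at most $b/(8N)$.

Moreover, for fixed $b$, (3) forces $\widehat p_n\to f_N$ uniformly on $\{M_n\le e^b\}$. On these sets the increments therefore tend to zero uniformly.

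*The run length has no exponential tail.* Fix $k\ge1$, and build a sequence of bins in steps.

- If $\log M_n\le b/2$, append one observation in bin 1.
- Otherwise append, in any order, a block containing each bin exactly $k_n$ times. Here $k_n=1$ until $n$ is so large that all later increments on $\{M\le e^b\}$ are at most $b/(8Nk)$ in absolute value, and $k_n=k$ afterwards.

After each step, bin 1 is strictly the most frequent. A step of the first kind therefore increases $M$, except that $M_1=1$. A complete block does not increase $M$, because $\prod_{j=1}^N(Np_j)\le1$ for every $p$. Inside a block, $\log M$ moves by at most $b/8$. By induction, $0<\log M_n\le3b/4$ for all $n\ge2$, so the test neither restarts nor stops.

Since $\widehat p_n\to f_N$, only $o(n)$ of the first $n$ observations come from steps of the first kind. A balanced block of length $Nk$ has $\mathbb P_\infty$-probability at least $(Nk+1)^{-N}$, since it is the most likely type. Hence

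$$
\liminf_{n\to\infty}\frac1n\log\mathbb P_\infty(\widetilde\tau>n)\ge-\frac{\log(Nk+1)}k .
$$

As $k$ is arbitrary, the left side is zero.

*Conclusion.* Suppose that $\mathrm{CADD}_g\le W/2$ for an integer $W$. Markov's inequality and $g_N\le Nf_N$ give $\mathbb P_\infty(\widetilde\tau<\nu+W\mid\widetilde\tau\ge\nu)\ge N^{-W}/2$ for all $\nu$. The tail would then decay exponentially, which is a contradiction. ∎

## Appendix B: Proofs of Results in Section IV

### A. Proof of Proposition 1

Call the observations and the coins of all jobs the *environment*. Fix $i\le i^*$. If $\sigma>W_i$, then during $[\nu,\nu+W_i)$ either no good job is proposed with mark at most $\alpha_i$, or a type-$j^*$ proposal with such a mark is rejected.

For the first event, let $G$ be the number of start times of good jobs in this interval. Split it into $G_1,\dots,G_h$ according to the residue modulo $h$. Each $G_l$ is a sum of at least $W_i/(2h)$ independent indicators with means at least $1/2$. Put $y=r\alpha_ih\le1$. By convexity, the first event has probability at most

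$$
\mathbb Ee^{-r\alpha_iG}\le\frac1h\sum_l\mathbb Ee^{-yG_l}\le\exp\Big(-\frac y4\cdot\frac{W_i}{2h}\Big)\le e^{-1/(8\alpha_i)}.
$$

For the second event, a rejection at time $t$ requires at least $k=k_0+i+1$ running jobs. The $l$-th oldest of them found at least $l-1$ jobs running when it started, so its mark is at most $a_{l-1}$. Condition on the environment, and sum over increasing start times and over types. This gives

$$
\mathbb P(\text{at least }k\text{ jobs run at }t)\le\frac{\mathbb E\Lambda_t^k}{k!}\prod_{l=0}^{i}\alpha_l\le(\beta2^i)^{i+1}e^{7u}\alpha_i^8 .
$$

The proposal at time $t$ is independent of this event, and $W_ir\alpha_i\le2/\alpha_i$. Also $(\beta2^i)^{i+1}\le c(\beta)/\alpha_i$. Combining the two cases,

$$
\mathbb P(\sigma>W_i)\le c(\beta)e^{7u}\alpha_i^6 .
$$

Finally,

$$
\mathbb E\min(\sigma,2\gamma)^2\le W_0^2+\sum_{i<i^*}W_{i+1}^2\,\mathbb P(\sigma>W_i)+4\gamma^2\,\mathbb P(\sigma>W_{i^*}).
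$$

Here $W_0^2\le4e^{4u}/r^2$, $W_{i+1}^2\le4\alpha_i^{-32/7}/r^2$ and $\alpha_{i^*}\le1/\gamma$. The sum $\sum_i\alpha_i^{10/7}$ is bounded for $u\ge1$, which proves the claim. ∎

### B. Proof of Proposition 2

Both procedures raise an alarm when a running copy of $T$ stops, and at time $2\gamma$ at the latest. We will check that $\mathbb P_\infty(\tau<2\gamma)\le1/2$, which gives $\mathrm{ARL}\ge\gamma$. Write $n_g=\mathbb E_1^gT$. We may assume $n_g\le\gamma$, since the delay never exceeds $2\gamma$.

*Lorden's criterion.* Let $\rho=\lfloor C/6\rfloor\ge8$ and $L_i=16\rho^i$ for $i\ge0$. For each $L_i\le2\gamma$, keep one copy of $T$ and restart it every $L_i$ observations. This takes $O(\log\gamma/\log C)$ copies. At most $\sum_i4\gamma/L_i\le\gamma/2$ runs are started, which gives the false alarm bound.

The least $L_i\ge2n_g$ satisfies $L_i\le2\rho n_g$. If $L_i>2\gamma$, the delay is at most $L_i$. Otherwise each full post-change period raises an alarm with probability at least $1/2$, whatever the past. In both cases $\mathrm{WADD}_g\le3L_i\le Cn_g$.

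*Pollak's criterion.* Use a pool with types $1\le j\le J'=\lceil\log_22\gamma\rceil$ and rates $r_j=w2^{-j}$, where $w\le1/4$. A type-$j$ job runs $T$ for $2^j$ observations. The false alarm probability is at most $2\gamma\cdot w/\gamma\le1/2$.

We have $\Lambda_t\le wJ'$. With $k_0=\lceil ewJ'\rceil$, the second condition of Proposition 1 holds for $\beta=1$. Choose $h=2^{j^*}\in[2n_g,4n_g)$, and call a job good if its copy stops. The first condition holds by Markov's inequality. The delay is at most $\min(\sigma,2\gamma)+h$, and $\mathbb P_\infty(\tau\ge\nu)\ge1/2$ for $\nu\le2\gamma$. Hence

$$
\mathrm{CADD}_g\le c_1e^{4u}n_g/w
$$

for an absolute constant $c_1$. Take $w=c_1e^{4u}/C$, and choose $u$ as follows.

- If $C\le J'^2$, let $u=1$. Then $k_0=O(1+(\log\gamma)/C)$ and $i^*=O(\log\log\gamma)$. In this range $\log\log\gamma\asymp\log(\log\gamma/\log C)$.
- If $C>J'^2$, let $u=\frac18\log C$. Then $k_0=O(1)$ and $i^*=O(\log(\log\gamma/\log C))$.

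For large $c_0$, both choices give $u\ge1$ and $w\le1/4$. Each job takes $m+O(\log\gamma)=O(m)$ bits. ∎

### C. Proof of Theorem 3

*Construction.* Fix a small $\delta>0$, and put $H=\lceil\delta\log\gamma\rceil$ and $J'=\lfloor\log_2(2\kappa\gamma)\rfloor$. Split $\{1,\dots,J'\}$ into $O(1/\delta)$ bands of at most $H$ consecutive types. Give each band a pool with $k_0=0$, $u=1$ and $r_j=2^{-j}/H$.

A type-$j$ job applies $\varphi_j$ to successive blocks of length $2^j$. Call a block positive if $\varphi_j$ rejects $f$. The job dies as soon as fewer than half of its completed blocks are positive. If it survives $H$ blocks, it emits a *trigger* and ends.

Each band also has one *verifier*. Let $j_0$ be the smallest type in the band. A trigger that finds the verifier idle starts $T_b$, with $b=\max\{0,\log(\gamma2^{-j_0})\}$, on the next $L=2^{j_0+H}H^2$ observations. Other triggers are ignored.

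We add a *backup pool* containing all types, built in the same way with $J'$ in place of $H$. An alarm is raised when a verifier's test stops, when the backup pool triggers, or at time $2\gamma$. Each pool runs $O(\log\log\gamma)$ jobs.

*False alarms.* If each block is positive with probability at most $1/64$, then

$$
\mathbb P(\text{the job survives }l\text{ blocks})\le2^l64^{-l/2}=4^{-l}. \tag{4}
$$

Before the change, a band therefore emits at most $2^{1-j_0}4^{-H}$ triggers per unit time on average. Its verifier has level at most $2^{j_0}/\gamma$, so the band causes a false alarm with probability at most $4^{1-H}$. The backup pool contributes at most $2\gamma4^{-J'}$. Thus $\mathbb P_\infty(\tau<2\gamma)=o(1)$, and $\mathrm{ARL}\ge\gamma$.

*Time to a trigger.* Fix $g$ and $\nu\le2\gamma$, and write $D=D_g$. Choose $j^*\ge1$ with $\kappa/D\le2^{j^*}\le2\kappa/D$, and consider its band. Call a post-change job of type $j^*$ good if it triggers. It fails to do so with probability at most $\sum_{l\ge1}2^l128^{-l/2}<1/2$. The first condition of Proposition 1 thus holds with $h=H2^{j^*}=1/r$.

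Call a type $j$ *quiet* if $2^jD\le2^{-13}$. By Pinsker's inequality, a block of a quiet type is positive with probability at most $1/64$, wherever the change occurs. For $\nu\le t<\nu+W_i$ and $k=i+1$, bound $\Lambda_t$ by three parts.

- *Quiet types.* By (4) and Minkowski's inequality, this part has $L^k$-norm at most $\sum_jr_j2^j\sum_{l\ge0}4^{-l/k}\le2k$.
- *Jobs started before $\nu$.* They must be alive at $\nu$, so the same bound applies.
- *All other jobs.* They contribute at most $\sum_j\min\{1,W_i/(H2^j)\}$, where the sum is over $2^j>2^{-13}/D$. This is at most $3+\log_2(2^{15}\kappa/\alpha_i^2)$.

The $L^k$-norm of $\Lambda_t$ is therefore at most $\beta2^i$, with $\beta$ depending only on $\kappa$. By Proposition 1, $\xi=\min(\sigma,2\gamma)+h$ satisfies $\mathbb E\xi^2\le c(\kappa)(H/D)^2$. The corresponding variable $\xi'$ for the backup pool satisfies $\mathbb E\xi'^2\le c(\kappa)(\log\gamma/D)^2$, and the delay never exceeds $\xi'$.

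*Delay.* Let $F$ be the event that the verifier of this band is busy at time $\nu$, or that the first test it starts after $\nu$ does not stop within $L$ observations. That test reads fresh post-change data. Hence, uniformly in $g$ and $\nu$,

$$
\mathbb P_\nu^g(F)\le L\,2^{1-j_0}4^{-H}+\frac{\mathbb E_1^gT_b}{L}\le2H^22^{-H}+\frac{2\log\gamma}{H^2}=o(1).
$$

Outside $F$, the delay is at most $\xi$ plus the sample size of that test. By the Cauchy–Schwarz inequality,

$$
\mathbb E_\nu^g(\tau-\nu+1)^+\le\mathbb E\xi+\mathbb E_1^gT_b+\sqrt{\mathbb E\xi'^2\,\mathbb P_\nu^g(F)}\le\frac{b+c(\kappa)H+o(\log\gamma)}{D}.
$$

Since $2^{-j_0}\le2^HD$, we have $b\le\log(\gamma D)+H$. Divide by $\mathbb P_\infty(\tau\ge\nu)=1-o(1)$ and choose $\delta$ small to obtain (2). ∎

### D. Proof of Corollary 1

We drop the subscript $N$, write $D=D_g$, and use the Euclidean norm. Then $\|g-f\|^2/2\le D\le N\|g-f\|^2$ and $D\le\log N$.

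For Assumption 1(a), reject on $n$ observations when $\|\widehat p_n-f\|^2\ge128/n$. The mean squared error of $\widehat p_n$ is at most $1/n$. Markov's inequality gives both error bounds with $\kappa=512N$.

For (b), let $\eta=1/\log\gamma$. Cover each of the $O(\log\gamma)$ relevant dyadic shells around $f$ by a net. This gives $(\log\gamma)^{O(N)}$ distributions such that every $g$ with $D\ge1/\gamma$ is within $\eta\|g-f\|$ of one of them, say $g''$. Let $\mathcal Q$ consist of the mixtures $g'=(1-\eta)g''+\eta f$. Then

$$
D(g\|g')\le(N/\eta)\|g-g'\|^2\le8N\eta D .
$$

Let $T_b$ stop when the log-likelihood ratio of some $g'\in\mathcal Q$ against $f$ reaches $b+\log|\mathcal Q|$. By Ville's inequality it has level $e^{-b}$. By Wald's identity,

$$
\mathbb E_1^gT_b\le\frac{b+\log|\mathcal Q|+\log N}{(1-8N\eta)D}.
$$

Both tests need only a histogram, so Theorem 3 applies.

For the lower bound we follow [5]. Assume $\log(\gamma D)>\epsilon\log\gamma$, since otherwise there is nothing to prove. Let $W=\lfloor(\log(\gamma D)-\frac\epsilon2\log\gamma)/D\rfloor$, and take $\nu$ from (1). On $[0,N]$ we have $x\log^2x\le c(N)(x\log x-x+1)$. The log-likelihood ratio of $W$ post-change observations therefore has variance at most $c(N)WD=O(\log\gamma)$. A change of measure and Chebyshev's inequality give

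$$
\mathbb P_\nu^g(\tau<\nu+W\mid\tau\ge\nu)\le e^{WD}\gamma^{\epsilon/4}\frac W\gamma+O\Big(\frac1{\log\gamma}\Big)=o(1),
$$

uniformly in $g$. Thus $\mathrm{CADD}_g\ge(1-o(1))(W+1)$. ∎

## Appendix C: Proof of Proposition 3

Put $\Delta=6C$ and $V=\lfloor\gamma^{7/8}\rfloor$. Apply (1) with $W=V$, condition on $\tau\ge\nu$, and renumber time so that this $\nu$ becomes $1$. We obtain a $B$-bit procedure with the same delay bounds and with

$$
\mathbb P(\tau\le V)\le\gamma^{-1/8}\le1/8. \tag{5}
$$

Here and below $\mathbb P=\mathbb P_\infty$. A *window* is an interval of integers in $[1,V]$.

### A. Information held in the state

Let $\mathbf Y$ be the label sequence, and let $Z_t^j$ be the latest point with label $j$ up to time $t$. Define

$$
\rho_j(t)=\frac{\mathbb P(S_t=v\mid Z_t^j=z,\mathbf Y)}{\mathbb P(S_t=v\mid\mathbf Y)}\quad\text{evaluated at }(z,v)=(Z_t^j,S_t).
$$

Put $\rho_j(t)=1$ if label $j$ has not yet occurred. Future labels do not affect this ratio, so it is $\mathcal F_t$-measurable. We use the same function of the trajectory under the post-change laws.

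**Lemma C.1.** *For every set $\mathcal J\subseteq\{1,\dots,J\}$ and all $t<t'$,*

$$
\mathbb E\prod_{j\in\mathcal J}\rho_j(t)\le2^B,\qquad
\mathbb E\Big[\frac{\rho_j(t')}{\rho_j(t)};\ \text{label }j\text{ does not occur in }(t,t']\Big]\le1 .
$$

*Proof:* Condition on $\mathbf Y$, omit the labels that have not occurred, and write $p$ for conditional probabilities. The points $Z_t^j$ are independent, and $\rho_j(t)=p(z_j\mid v)/p(z_j)$. The first expectation is therefore

$$
\sum_v\sum_{(z_j)}p\big(v\mid(z_j)\big)\prod_jp(z_j\mid v)\le\sum_v1\le2^B.
$$

For the second, $Z_t^j\to S_t\to S_{t'}$ is a Markov chain. The expectation is thus at most

$$
\sum_{z,v,v'}p(z)\,p(v)\,p(v'\mid v)\,\frac{p(v'\mid z)}{p(v')}=1 .\qquad∎
$$

A *$j$-hit* is a pair $s<t$ of consecutive occurrences of label $j$ with $\rho_j(t-1)>q^{1/4}$. Fix labels $j_1<\dots<j_k$. For $i\le k$, a *chain of depth $i$* consists of $j_l$-hits $(s_l,t_l)$, $1\le l\le i$, with

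$$
s_i<\dots<s_1<t_1<\dots<t_i .
$$

A window contains a hit or a chain if it contains all of its times.

**Lemma C.2.** *If $[1,V]$ contains a chain of depth $k\ge1$ with probability at least $1/4$, then $B\ge\frac k{16}\log_2q$.*

*Proof:* Apply Lemma C.1 and Markov's inequality. Outside an event of probability $JV^2q^{-1/8}\le1/8$, we have $\rho_j(t')\le q^{1/8}\rho_j(t)$ whenever $t<t'\le V$ and label $j$ does not occur in $(t,t']$. A chain then gives $\rho_{j_l}(t_1-1)>q^{1/8}$ for every $l$. Hence

$$
\frac18\le\sum_{t\le V}\mathbb P\Big(\prod_{l\le k}\rho_{j_l}(t)>q^{k/8}\Big)\le V2^Bq^{-k/8}.
$$

Since $8V\le q^{1/16}$, the lemma follows. ∎

### B. Detection requires hits

For a window $I$, let $G_j(I)$ be the event that $\tau>\max I$ and $I$ contains no $j$-hit.

**Lemma C.3.** *If $I$ starts at $\nu$ and $E\in\mathcal F_{\nu-1}$, then*

$$
\Big|\mathbb P(E\cap G_j(I))-q^{-2}\sum_\ell\mathbb P_\nu^{g_{j,\ell}}(E\cap G_j(I))\Big|\le|I|\,q^{-1/4}.
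$$

*Proof:* Condition on the labels, which have the same law under all the measures. Let $t_1<\dots<t_d$ be the occurrences of $j$ in $I$, and let $\ell$ be a uniformly random non-vertical line. Under the hybrid law $\mathbb Q_i$, the points at $t_{i+1},\dots,t_d$ are uniform on $\ell$, and all other points are uniform on the plane. Up to time $\max I$, $\mathbb Q_0$ is the averaged post-change law and $\mathbb Q_d=\mathbb P$.

A uniform point on a uniform line is uniform on the plane. So $\mathbb Q_{d-1}$ and $\mathbb Q_d$ give the same law to the trajectory.

For $1\le i<d$, put $t=t_{i+1}-1$ and

$$
\mu(z,v)=\mathbb P\big(E,\ \text{no }j\text{-hit in }[t_1,t_{i+1}],\ S_t=v\ \big|\ Z_{t_i}=z\big).
$$

The pair $(t_i,t_{i+1})$ is required not to be a hit, so

$$
0\le\mu(z,v)\le q^{1/4}\,\mathbb P(S_t=v). \tag{6}
$$

Let $\psi(\ell,v)\in[0,1]$ be the probability, given $\ell$ and $S_t=v$, that $I$ contains no later $j$-hit and $S_{\max I}$ is not the alarm state. It is the same under $\mathbb Q_{i-1}$ and $\mathbb Q_i$. Under both laws, the trajectory before $t_i$ is independent of $\ell$. Therefore

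$$
(\mathbb Q_{i-1}-\mathbb Q_i)(E\cap G_j(I))=\sum_v\mathbb E_\ell\Big[\psi(\ell,v)\Big(\frac1q\sum_{z\in\ell}\mu(z,v)-\frac1{q^2}\sum_z\mu(z,v)\Big)\Big].
$$

The $q$ points of $\ell$ are pairwise independent, and each is uniform in its column. The inner difference thus has mean zero and standard deviation at most $q^{-1/2}\max_z\mu(z,v)$. By (6), the whole sum is at most $q^{-1/4}$ in absolute value. Summing over $i$ proves the lemma. ∎

Combine Lemma C.3 with Markov's inequality for the delay. Under either hypothesis of Proposition 3,

$$
\mathbb P(G_j(I))\le\frac{\Delta2^j}{|I|}+|I|q^{-1/4}\le\frac{2\Delta2^j}{|I|}. \tag{7}
$$

Under Lorden's hypothesis, we also have, for every $E\in\mathcal F_{\nu-1}$,

$$
\mathbb P(E\cap G_j(I))\le\mathbb P(E)\frac{\Delta2^j}{|I|}+|I|q^{-1/4}. \tag{8}
$$

### C. Nesting the hits

Let $F_i(I)$ be the event that $\tau>\max I$ and $I$ contains no chain of depth $i$. Then $F_1(I)=G_{j_1}(I)$. Fix an integer $W'\ge1$ and put $j=j_{i+1}$. If $F_{i+1}(I)$ occurs, then so does one of the following:

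- $G_j(I)$;
- two occurrences of $j$ in $I$ at distance at most $W'$;
- $\{Y_t=j\}\cap F_i([t-W',t-1])$ for some $t$ with $[t-W',t]\subseteq I$.

Indeed, if the first two fail, $I$ contains a $j$-hit $(s,t)$ with $s<t-W'$. Any chain of depth $i$ in $[t-W',t-1]$ would extend to one of depth $i+1$.

The label $Y_t$ is independent of $\mathcal F_{t-1}$. So for $|I|=x2^j$,

$$
\mathbb P(F_{i+1}(I))\le\mathbb P(G_j(I))+xW'2^{-j}+x\max_{I'\subseteq I,\ |I'|=W'}\mathbb P(F_i(I')). \tag{9}
$$

The same inequality holds conditionally on the past before $I$.

From now on, let $n$ be the power of two in $[8\Delta,16\Delta)$, and let $j_1=1$. Note that $\log n\asymp\log C$ and $2n\le\sqrt\gamma$.

### D. Pollak's criterion

*The iterated logarithm.* Given $k$, define

$$
n_i=n^{3^{k-i}},\qquad W_i=n_i2^{j_i},\qquad 2^{j_{i+1}}=n_{i+1}^2W_i .
$$

The labels and windows are in range if $W_k\le\sqrt\gamma$. We have $W_k\le\prod_in_i^3\le n^{3^{k+1}/2}$, and $W_k=2n$ when $k=1$. We may therefore take

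$$
k=\max\{1,\lfloor\log_3(\log\gamma/\log n)\rfloor-1\}.
$$

We claim that $\mathbb P(F_i(I))\le4\Delta/n_i$ whenever $|I|=W_i$. For $i=1$ this follows from (7). For the induction step, (7) and (9) with $W'=W_i$ give the bound

$$
\frac{2\Delta}{n_{i+1}}+\frac1{n_{i+1}}+\frac{4\Delta}{n_{i+1}^2}\le\frac{4\Delta}{n_{i+1}}.
$$

Thus $\mathbb P(F_k([1,W_k]))\le1/2$. By (5) and Lemma C.2,

$$
B\ge\frac k{16}\log_2q\ge cm\log\frac{\log\gamma}{\log C}. \tag{10}
$$

*The term $(\log\gamma)/C$.* Let $W=n2^J\le V$. For each $j$, split $[1,W]$ into $2^{J-j}$ windows of length $n2^j$. By (5) and (7), each contains a $j$-hit with probability at least $1/2$. Since $Y_t$ is independent of $\mathcal F_{t-1}$,

$$
2^{-j}\sum_{t=1}^W\mathbb P\big(\rho_j(t-1)>q^{1/4}\big)\ge2^{J-j-1}.
$$

Let $K_t$ be the number of labels with $\rho_j(t)>q^{1/4}$. Multiplying by $2^j$ and summing over $j$, we find a time $t$ with $\mathbb EK_t\ge J/(2n)$. On the other hand, Lemma C.1 gives

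$$
\mathbb E\,q^{K_t/4}\le\sum_{\mathcal J}\mathbb E\prod_{j\in\mathcal J}\rho_j(t)\le2^{J+B}.
$$

By Jensen's inequality, $J+B\ge\frac J{8n}\log_2q$. The first inequality in (10) shows that $B\ge J$, so $B\ge cm(\log\gamma)/C$. Together with (10), this proves part 1.

### E. Lorden's criterion

Call the time $\nu-1$ *exceptional* if

$$
\mathbb P(G_j(I)\mid\mathcal F_{\nu-1})>2\Delta2^j/|I|
$$

for some $j$ and some window $I$ starting at $\nu$. For fixed $j$ and $I$, take this event as $E$ in (8). It then has probability at most $V^2q^{-1/4}$. So an exceptional time exists with probability at most $JV^4q^{-1/4}\le1/8$.

Let $\tau'$ be the minimum of $\tau$ and the first exceptional time. It is a stopping time with $\mathbb P(\tau'\le V)\le1/4$. Redefine $G_j$ and $F_i$ with $\tau'$ in place of $\tau$. Then (9) and the final bound in (7) hold almost surely, conditionally on the past before $I$.

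Define $W_i=n2^{j_i}$ and $2^{j_{i+1}}=n^3W_i$. Since $W_k\le n^{4k}$, we may take $k=\max\{1,\lfloor\log\gamma/(8\log n)\rfloor\}$.

We claim that $F_i(I)$ has conditional probability at most $1/2$ whenever $|I|=W_i$. For $i=1$ this is the conditional form of (7). Suppose that it holds for $i$. Conditioning successively on $n$ consecutive subwindows shows that $F_i(I')$ has conditional probability at most $2^{-n}$ when $|I'|=nW_i$. Applying (9) with $W'=nW_i$ gives

$$
\frac{2\Delta}n+\frac1n+n2^{-n}\le\frac12,
$$

which proves the claim.

A chain of depth $k$ therefore occurs with probability at least $1/2-1/4$. Lemma C.2 gives $B\ge cm\log\gamma/\log C$, which proves part 2. ∎
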